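\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{{\rm R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\noindent
THE NUMBER OF SCENARIOS NEEDED FOR CONVEX\\
MULTIOBJECTIVE STOCHASTIC OPTIMIZATION\\
IN AN ARBITRARY NORMED SPACE
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The article determines how many scenarios are needed to approximate the whole Pareto set of a stochastic problem with $m$ convex Lipschitz criteria. The answer is obtained for every norm on the decision space. Up to logarithmic factors and a constant rescaling of the tolerance $\eps$, it equals
\[
\eps^{-2}\sup_{\eps\le\delta\le1}\left[\delta^2D(\delta)+\delta\min\{m,D(\delta)\}\right],
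\]
where $D(\delta)$ is the fat-shattering dimension of the linear functionals on the unit ball. The lower bound applies to any method that merely outputs an approximate Pareto set. The upper bound is attained by a method that also certifies each decision, so that one sample serves all monotone utility functions, convex or not, including those chosen after the data are seen. Estimating the criteria on an approximate Pareto set can be polynomially more expensive than finding and certifying it. An application to stop-loss optimization in insurance is given.
\end{abstract}

\section{Introduction}

Suppose that a stochastic system turns a decision $x\in X\subset\R^d$ and a scenario $\omega$ into a vector of losses $f(x,\omega)\in\R^m$. The distribution of $\omega$ is known only through a sample, such as a record of insurance claims. The decision maker would like to make $F(x)=\E f(x,\omega)$ small, but usually cannot name a utility function before seeing the available trade-offs. A single sample therefore has to be reliable along the entire Pareto front.

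Norkin \cite{Nor} treats this problem by replacing $X$ with a finite cloud of points and $F$ with a sample average. He proves convergence of the $\eps$-efficient sets when the cloud becomes dense and the averages become uniformly accurate on it. This leaves open how large the sample must be, and whether uniform accuracy is the right thing to ask for.

We answer both questions for convex criteria and an arbitrary norm. Theorems \ref{upper} and \ref{lower} give the sample size stated in the abstract. Its first term is the cost of one criterion, and its second term is the cost of not knowing the preferences. For the norm of $\ell_p^d$ with fixed $2\le p<\infty$ the sample size is, up to logarithms,
\begin{equation}\label{lp}
\eps^{-2}\left(n^{1-2/p}+\min\{m,n\}^{1-1/p}\right),\qquad n=\min\{d,\eps^{-p}\}.
\end{equation}
In a Euclidean space of high dimension it grows as $\sqrt m/\eps^2$ and levels off at $\eps^{-3}$. By Theorem \ref{values}, uniformly accurate estimates on any adequate cloud require order $\min\{m/\eps^2,\eps^{-4}\}$ scenarios in that case. Our method avoids this cost by using one-sided estimates, whose accuracy varies from criterion to criterion.

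\section{Literature review}

Consistency of sample average approximation (SAA) with several objectives is studied in \cite{FX,LWC,Nor}. Stochastic approximation for one prescribed trade-off is analyzed in \cite{MYJ}. S\'uken\'ik and Lampert \cite{SL} obtain bounds for Pareto sets and for all Lipschitz scalarizations at once, assuming uniform convergence of each criterion. For convex Lipschitz losses uniform convergence requires order $d/\eps^2$ scenarios \cite{Fel}. Alternatively, one can apply the method of \cite{NJLS} to each point of a net of weight vectors. In the Euclidean case these two approaches give $\min\{d,m\}/\eps^2$, up to logarithms. Sample complexity in other multiobjective models is considered in \cite{WSPY,Wang}.

Even for one criterion, plain SAA needs a sample that grows with the dimension \cite{SSSS,Fel,BL}. The closest result for general norms is that of Carmon, Livni and Yehudayoff \cite{CLY}. They bound the sample size of single-criterion SAA by that of linear problems plus a term of order $(d/\eps)\log(1/\eps)$. Like them, we pass from convex functions to affine minorants. The usual dimension-free methods rely on a regularizer, whose existence is governed by martingale type \cite{SST}. We use no regularizer.

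Several other ideas are borrowed. Averaging solutions over subsamples is a form of bagging \cite{Bre}. Combining empirical minimizers when uniform convergence fails is known in robust learning \cite{MHS}. Leave-one-out analysis of the kind used below goes back to \cite{HLW}, and its conversion into high-probability bounds by martingales is due to \cite{ACSZ}. We also use sample compression \cite{LW}, and our certificates are related to variance penalization \cite{MP} and data-dependent chaining \cite{AB}. The lower bound uses random bumps on disjoint caps, as in \cite{Fel}. The contribution claimed here is the multiobjective characterization for all norms and all monotone preferences. No priority is claimed for the case $m=1$.

\section{Convex stochastic multiobjective optimization}

Fix a norm $\|\cdot\|$ on $\R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Consider the problem
\begin{equation}\label{prob}
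F(x)=\big(\E f_1(x,\omega),\dots,\E f_m(x,\omega)\big)\to\min_{x\in X}.
\end{equation}
Here $X\subseteq B$ is a nonempty compact convex set. The functions $f_i(x,\omega)\in[-1,1]$ are measurable in $\omega$, and convex and $1$-Lipschitz in $x$. A {\it method with $M$ scenarios} knows $X$ and receives the functions $f(\cdot,\omega_1),\dots,f(\cdot,\omega_M)$, where the $\omega_s$ are i.i.d. with unknown distribution $P$. It may be randomized, and its computing time is not restricted.

Vector inequalities are component-wise, $\one=(1,\dots,1)$, and $z_+=\max\{z,0\}$. Let $\Sigma$ be the probability simplex in $\R^m$. For $w\in\Sigma$ put $F_w=\sum_iw_iF_i$ and $F_w^*=\min_XF_w$. We write $Ph$ for the expectation of $h(\omega)$, $P_nh$ for its average over a sample of size $n$, and $P_S$ for an average over an index set $S$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

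\begin{defn}
($\eps$-solution). A point $x\in X$ is $\eps$-efficient if no $y\in X$ satisfies $F(y)<F(x)-\eps\one$. A set of $\eps$-efficient points is an $\eps$-solution of (\ref{prob}) if for every $y\in X$ it contains a point $x$ with $F(x)\le F(y)+\eps\one$.
\end{defn}

An $\eps$-solution does not say which of its points suits a given preference. The next notion does.

\begin{defn}
($\eps$-catalogue). A compact set $K\subset X\times\R^m$ is an $\eps$-catalogue if a) $F(x)\le u$ for all $(x,u)\in K$, and b) for every $y\in X$ there is $(x,u)\in K$ with $u\le F(y)+\eps\one$. We call $u$ a certificate of $x$.
\end{defn}

\begin{lem}\label{use}
(Use of a catalogue). Let $K$ be an $\eps$-catalogue.

a) Let $U:\R^m\to\R$ be continuous and nondecreasing, and let $(x,u)$ minimize $U(u)$ over $K$. Then $U(F(x))\le\min_{y\in X}U(F(y)+\eps\one)$.

b) The decisions whose certificates are Pareto-minimal in $K$ form an $\eps$-solution.
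\end{lem}

{\it Proof.}
Given $y$, take $(x',u')\in K$ with $u'\le F(y)+\eps\one$. In a) we get $U(F(x))\le U(u)\le U(u')\le U(F(y)+\eps\one)$. In b), compactness allows us to take $u'$ minimal, which gives the covering property. If $(x,u)\in K$ and $F(y)<F(x)-\eps\one$, then $u'<u$, so $u$ is not minimal. $\Box$

\medskip
Thus one catalogue solves within $\eps$ every problem $U(F(x))\to\min$ in which $U$ is nondecreasing and $1$-Lipschitz in the maximum norm. This includes all weighted sums and all reference-point problems, where $U(z)=\max_i(z_i-a_i)$.

\begin{defn}
(complexity of the norm). For $0<\delta\le1$ let $D(\delta)$ be the largest $k$ for which there are functionals $g_1,\dots,g_k$ with $\|g_s\|_*\le1$ and
\begin{equation}\label{l1}
\Big\|\sum_sa_sg_s\Big\|_*\ge\delta\sum_s|a_s|\qquad\mbox{for all }a\in\R^k.
\end{equation}
Put
\[
\Phi(m,\eps)=\sup_{\eps\le\delta\le1}\left[\delta^2D(\delta)+\delta\min\{m,D(\delta)\}\right].
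\]
\end{defn}

Clearly $1\le D(\delta)\le d$. By the Hahn--Banach theorem, (\ref{l1}) implies that for each $\sigma\in\{\pm1\}^k$ there is $x_\sigma\in B$ with $\ip{g_s}{x_\sigma}=\delta\sigma_s$ for all $s$. Conversely, suppose that $\sigma_s(\ip{g_s}{x_\sigma}-r_s)\ge\delta$ for some levels $r_s$ and points $x_\sigma\in B$. Evaluation at $(x_\sigma-x_{-\sigma})/2$ gives (\ref{l1}). Hence $D(\delta)$ is the fat-shattering dimension with margin $\delta$.

\medskip
{\bf Examples} of the function $\Phi$.

{\bf E1.} For $\ell_p^d$ with $2\le p<\infty$ we have $D(\delta)=\min\{d,\lfloor\delta^{-p}\rfloor\}$. The coordinate functionals give the lower bound. For the upper bound let $1/p+1/q=1$. With random signs, $\E\|\sum\sigma_sg_s\|_q^q\le\sum\|g_s\|_q^q\le k$, so $\delta k\le k^{1/q}$. Therefore $\Phi(m,\eps)/\eps^2$ has the order (\ref{lp}).

{\bf E2.} For $\ell_\infty^d$ we have $D(\delta)=d$. Here $\Phi$ has order $d$ for every $m$.

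{\bf E3.} For $1\le p<2$, normalized rows of a Hadamard matrix give $D(\delta)\gtrsim\min\{d,\delta^{-2}\}$. The type 2 inequality in $\ell_q^d$ gives $D(\delta)\lesssim\delta^{-2}\log(2d)$. So $\Phi$ is the same as for $p=2$, up to a factor $C\log(2d)$.

{\bf E4.} For any norm and $\delta\ge\eps$, the number $\delta\min\{m,D(\delta)\}$ is at most $\sqrt{m\delta^2D(\delta)}$ and at most $\delta^2D(\delta)/\eps$. Hence
\[
\Phi(m,\eps)\le2\min\{\sqrt m,1/\eps\}\,\Phi(1,\eps).
\]
Euclidean spaces of high dimension attain this ratio up to a constant.

\section{Approximation by averages of sample solutions}

We use the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} in the following form. There is an absolute constant $c_0\in(0,1/2]$ with this property. Let $\ell_1,\dots,\ell_{2k}$ be affine functions whose slopes have dual norm at most $1$, and let $0<s\le2$. Then the set $\{(\ell_j(x))_{j\le2k}:x\in B\}$ has an $(s/3)$-net $\mathcal N_s$ in the maximum norm with
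\begin{equation}\label{cover}
\log|\mathcal N_s|\lesssim D(c_0s)\log^2(8k/s).
\end{equation}

\begin{lem}\label{half}
(Random halving). Let $\ell_1,\dots,\ell_{2k}$ be as above. Let $S$ be a uniformly random $k$-subset of $\{1,\dots,2k\}$, with complement $S'$. Let $Q\ge1$ and $0<\delta\le1$.

a) If $s^2D(s)\le Q$ for all $s\in[c_0\delta,1]$, then
\[
\E\sup_{x\in X}(P_{S'}-P_S)\ell(x)\lesssim\delta+\sqrt{Q/k}\,\log^2(ek/\delta).
\]

b) Suppose that $sD(s)\le Q$ for all $s\in[c_0\delta,1]$ and that all $\ell_j\le2$ on $X$. If the points $x(S)\in X$ satisfy $\ell_j(x(S))\le0$ for all $j\in S$, then
\[
\E P_{S'}\ell(x(S))_+\lesssim\delta+(Q/k)\log^3(ek/\delta).
\]
\end{lem}

{\it Proof.}
a) Generate $S$ by pairing the indices at random and choosing one index from each pair by a fair coin. Given the pairing, the expression is a Rademacher process. By (\ref{cover}) and Dudley's entropy bound truncated at $\delta$, its expected supremum is at most
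\[
C\delta+Ck^{-1/2}\log(ek/\delta)\int_\delta^2\sqrt{D(c_0s)}\,ds.
\]
The integrand is at most $C\sqrt Q/s$, which gives a).

b) Fix $s\in[\delta,2]$, and let $q_s$ be the number of indices with $\ell_j(x(S))>s$. The vector of $\mathcal N_s$ closest to $(\ell_j(x(S)))_j$ exceeds $s/2$ in at least $q_s$ coordinates, and in no coordinate belonging to $S$. A fixed set of $q$ coordinates misses $S$ with probability at most $2^{-q}$. Thus $\Pr\{q_s\ge q\}\le|\mathcal N_s|2^{-q}$, and
\[
s\,\E q_s\lesssim Q\log^2(ek/\delta).
\]
For $z\le2$ we have $z_+\le\delta+\sum_ss\,1\{z>s\}$, where $s$ runs over the numbers $\delta,2\delta,4\delta,\dots$ not exceeding $2$. Summing over these values proves b). $\Box$

\medskip
The passage from affine to convex functions rests on an identity. Let $\psi_1,\dots,\psi_{2k}$ be convex Lipschitz functions on $X$, and let a point $x(S)\in X$ be given for each $k$-subset $S$. Denote by $\bar x_j$ the mean of $x(S)$ over all $S$ not containing $j$. Each $\psi_j$ has a convex extension to $\R^d$ with the same Lipschitz constant. So it has an affine minorant $\ell_j$ with $\ell_j(\bar x_j)=\psi_j(\bar x_j)$ and with slope bounded by that constant. Since $\ell_j(\bar x_j)=\E[\ell_j(x(S))\mid j\notin S]$, we obtain
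\begin{equation}\label{loo}
\frac1{2k}\sum_j\psi_j(\bar x_j)=\E P_{S'}\ell(x(S)),\qquad
\frac1{2k}\sum_j\psi_j(\bar x_j)_+\le\E P_{S'}\ell(x(S))_+ .
\end{equation}
The minorants do not depend on $S$, so Lemma \ref{half} applies to the right-hand sides.

We first use (\ref{loo}) to build finite clouds of decisions. Let $\mathcal G$ be a finite indexed family of convex $1$-Lipschitz functions from $X$ to $[-1,1]$. Given $Q\ge1$ and $0<\delta\le1$, put
\[
k=\lceil Q\delta^{-1}\log^3(eQ/\delta)\rceil .
\]
A {\it code} is a list of $2k-1$ inequalities $h_j(x)\le a_j$, with $h_j\in\mathcal G$ and $a_j\in[-1,2]$ an integer multiple of $\delta$. A code that is solvable in $X$ is decoded as follows. For each subsystem of $k$ inequalities take its solution in $X$ of least Euclidean norm, and then average these solutions. Let $N(\mathcal G,\delta)$ be the set of decoded points. The number of codes is at most $(4|\mathcal G|/\delta)^{2k}$.

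\begin{lem}\label{cloud}
(One cloud serves all weights). Suppose that $sD(s)\le Q$ for all $s\in[c_0\delta,1]$. Then for every probability measure $\mu$ on $\mathcal G$ and every $x\in X$ there is $y\in N(\mathcal G,\delta)$ such that
\[
\int\big(h(y)-h(x)\big)_+\,\mu(dh)\lesssim\delta .
\]
\end{lem}

{\it Proof.}
Draw $h_1,\dots,h_{2k}$ independently from $\mu$. Let $a_j$ be $h_j(x)$ rounded up to a multiple of $\delta$, and put $\psi_j=h_j-a_j$. The system $\psi_j\le0$, $j\in S$, is solved by $x$. Let $x(S)$ be its solution of least Euclidean norm. The minorants in (\ref{loo}) satisfy $\ell_j\le2$ on $X$, and $\ell_j(x(S))\le0$ for $j\in S$. By Lemma \ref{half}b) and the choice of $k$,
\[
\frac1{2k}\sum_j\psi_j(\bar x_j)_+\lesssim\delta
\]
for every draw. Exchangeability gives $\E\,(h_{2k}(\bar x_{2k})-h_{2k}(x))_+\lesssim\delta$. The point $\bar x_{2k}$ belongs to $N(\mathcal G,\delta)$ and is independent of $h_{2k}$. Hence one of its values can be taken as $y$. $\Box$

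\medskip
The second use of (\ref{loo}) is to solve scalar problems with a very small probability of failure. For $0<\lambda\le1$ define
\[
T_\lambda z=z+\lambda|z| .
\]
This function is convex, nondecreasing and $2$-Lipschitz, so composition with it preserves convexity. Let $|\varphi(\omega)|\le2$. Applying $e^{-z-z^2}\le1-z$, $|z|\le1/2$, to $z=\lambda\varphi/4$, we get
\begin{equation}\label{mgf}
\E\exp\{(\lambda/4)(P\varphi-T_\lambda\varphi(\omega))\}\le1 .
\end{equation}
Consequently, for $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{two}
P\varphi-\frac{Ct}{\lambda n}\le P_nT_\lambda\varphi\le P\varphi+2\lambda P|\varphi|+\frac{Ct}{\lambda n}.
\end{equation}
The left inequality follows from (\ref{mgf}). The right one follows from Bernstein's inequality, because $P(T_\lambda\varphi)^2\le8P|\varphi|$.

\begin{lem}\label{bag}
(Averaged SAA). Let $\varphi(x,\omega)\in[-2,2]$ be convex and $1$-Lipschitz in $x$, and let $\omega_1,\dots,\omega_{3k}$ be i.i.d. For each $k$-subset $S$ let $x(S)$ be the minimizer of $P_ST_\lambda\varphi$ on $X$ of least Euclidean norm, and let $\bar x$ be the mean of all $x(S)$. Suppose that $s^2D(s)\le Q$ for all $s\in[c_0\delta,1]$. Then for each fixed $a\in X$, with probability at least $1-3e^{-t}$,
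\[
P\varphi(\bar x)\le P\varphi(a)+2\lambda P|\varphi(a)|+Cr+\frac{Ct}{\lambda k},
\]
where $r=\delta+\sqrt{Q/k}\,\log^2(ek/\delta)$.
\end{lem}

{\it Proof.}
Put $\psi=T_\lambda\varphi$, and let $x_n$ be the mean of $x(S)$ over the $k$-subsets of $\{1,\dots,n\}$. Define
\[
Z=\frac1k\sum_{n=2k}^{3k-1}\big[P\varphi(x_n)-\psi(x_n,\omega_{n+1})\big].
\]
Successive conditioning and (\ref{mgf}) give $\E e^{\lambda kZ/4}\le1$. Let $\bar Z$ be the mean of $Z$ over all orderings of the sample. By Jensen's inequality $\E e^{\lambda k\bar Z/4}\le1$. Thus $\bar Z\le4t/(\lambda k)$ with probability at least $1-e^{-t}$.

We now bound $\bar Z$ from below for a fixed sample. The mean of $x_n$ over the orderings is $\bar x$, so the mean of $P\varphi(x_n)$ is at least $P\varphi(\bar x)$.

Further, $x_n$ is the mean of the analogous points built from the $(2k-1)$-subsets of $\{1,\dots,n\}$. By convexity, the mean of $\psi(x_n,\omega_{n+1})$ over the orderings is at most the mean, over all $2k$-subsets $I$, of
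\[
\frac1{2k}\sum_{j\in I}\psi(\bar x_j,\omega_j),
\]
where $\bar x_j$ is built from $I\setminus\{j\}$. Apply (\ref{loo}) within $I$, and then Lemma \ref{half}a) to the functions $\ell_j/2$. The last expression is at most
\[
\E P_S\ell(x(S))+Cr\le\E P_S\psi(x(S))+Cr\le\E P_S\psi(a)+Cr=P_I\psi(a)+Cr .
\]
Hence $\bar Z\ge P\varphi(\bar x)-P_{3k}\psi(a)-Cr$. It remains to bound $P_{3k}\psi(a)$ by (\ref{two}). $\Box$

\section{A three-stage algorithm and its sample size}

Fix $\eps,\beta\in(0,1)$ and a sufficiently large absolute constant $C_1$. Put
\[
Q=\Phi(m,c_0\eps),\quad L=\log\frac{em}\beta,\quad \Lambda=\log\frac{eQL}\eps,\quad
M=\left\lceil\frac{C_1QL\Lambda^6}{\eps^2}\right\rceil,
\]
\[
v=\min\Big\{1,\max\Big\{\eps,\frac{2Q}{c_0m}\Big\}\Big\},\qquad J=\lfloor\log_2(1/v)\rfloor .
\]
Lemma \ref{bag} is applicable with $\delta=\eps$. If $v<1$, then Lemma \ref{cloud} is applicable for all $\delta\in[v,1]$. Indeed, $s\in[c_0v,1]$ implies $\min\{m,D(s)\}\le Q/s\le m/2$, and hence $sD(s)\le Q$.

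The algorithm uses three independent samples of size $M$.

\medskip
{\it Stage 1 (clouds).} Let $N_0$ consist of one fixed point of $X$. Let $\mathcal G$ be the family of the $mM$ functions $f_i(\cdot,\omega_s)$ from the first sample. Put $N_j=N(\mathcal G,2^{-j})$ for $1\le j\le J$.

{\it Stage 2 (refinement).} If $v=\eps$, put $W=\Sigma$ and $N_{J+1}=N_J$. If $v>\eps$, let $W\subset\Sigma$ be an $\eps$-net in the $\ell_1$ norm with $|W|\le(3/\eps)^m$, and put $\lambda=\eps/v$. For each $(w,y)\in W\times N_J$ apply the procedure of Lemma \ref{bag}, with $k=\lfloor M/3\rfloor$ and the second sample, to
\begin{equation}\label{phi}
\varphi(x,\omega)=\frac12\sum_iw_iT_\lambda\big(f_i(x,\omega)-f_i(y,\omega)\big).
\end{equation}
The resulting points form $N_{J+1}$.

{\it Stage 3 (certificates).} Put $\lambda_j=2^{j-1}\eps/(J+2)$ for $0\le j\le J+1$. These numbers are at most $1$. For each chain $(y_0,\dots,y_{J+1})\in N_0\times\dots\times N_{J+1}$ define
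\[
\varphi_{i0}=f_i(y_0,\cdot),\qquad \varphi_{ij}=f_i(y_j,\cdot)-f_i(y_{j-1},\cdot)\quad(j\ge1).
\]
Using the third sample, compute
\begin{equation}\label{cert}
u_i=\min\Big\{1,\ \eps+\sum_{j=0}^{J+1}P_MT_{\lambda_j}\varphi_{ij}\Big\},\qquad i=1,\dots,m.
\end{equation}
Output the convex hull $K$ of all pairs $(y_{J+1},u)$.

\medskip
The certificate (\ref{cert}) is the sample average of $f_i(y_{J+1},\cdot)$ plus a safety margin. Some margins may be large. We show that for each $w$ there is a nearly optimal chain whose $w$-weighted margin is small.

\begin{thm}\label{upper}
(Sufficient number of scenarios). For every norm and every problem (\ref{prob}), the set $K$ is a $C\eps$-catalogue with probability at least $1-\beta$. Consequently, an $\eps$-catalogue and an $\eps$-solution can be found with this probability from at most
\[
C\,\frac{\Phi(m,c\eps)}{\eps^2}\,\log\frac{em}\beta\;\log^6\Big(\frac{e\,\Phi(m,c\eps)}\eps\log\frac{em}\beta\Big)
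\]
scenarios. The constants do not depend on the norm or on $d$.
\end{thm}

{\it Proof.}
For $w\in\Sigma$ introduce the pseudometric
\[
\rho_w(x,y)=\sum_iw_iP|f_i(x)-f_i(y)| .
\]

{\it Step 1: comparison points and counting.} We choose a finite nonrandom set $A\subset X$ and points $a(w)\in A$, $w\in W$, such that
\begin{equation}\label{aw}
F_w(a(w))\le F_w^*+C\eps .
\end{equation}
If $v>\eps$, take one minimizer of $F_w$ for each $w\in W$. If $v=\eps$, take $A=N(\{F_1,\dots,F_m\},\eps)$ and apply Lemma \ref{cloud} with $\mu=w$ to a minimizer of $F_w$. The set $A$ is used only in the analysis.

Below, $|N_j|$ denotes the number of codes, or of pairs consisting of a weight and a code, that index $N_j$. Note that $v\le2^{-J}<2v$ and $J+2\lesssim\Lambda$. If $v>\eps$, then $m\lesssim Q/v$. The count of codes therefore gives
\begin{equation}\label{count}
\log|N_j|+\log\frac{9m(J+2)}\beta\le2^jH\quad(0\le j\le J+1),\qquad\log|A|\le2^JH,
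\end{equation}
where $H=C_2QL\Lambda^4$ and $C_2=O(\log C_1)$. By the choice of $C_1$ we may assume that
\begin{equation}\label{large}
M\ge C_3H(J+2)^2/\eps^2,
\end{equation}
where the absolute constant $C_3$ is as large as needed, and that every code involves at most $M/2$ scenarios.

{\it Step 2: the clouds contain good chains.} Fix $a\in A$, a criterion $i$, and a code of some level $1\le j\le J$. The code is specified by criterion indices, sample positions and right-hand sides. Its solvability and its decoded point $y$ depend only on the scenarios in those positions.

Condition on those scenarios, and apply the multiplicative Chernoff bound on the remaining ones to the function $(f_i(y)-f_i(a))_+\in[0,2]$. With probability at least $1-e^{-t}$,
\[
P(f_i(y)-f_i(a))_+\le4P_M(f_i(y)-f_i(a))_++Ct/M .
\]
Take $t=2^{J+1}H$. By (\ref{count}), with probability at least $1-\beta/3$ this holds for all $a$, all $i$ and all solvable codes. By (\ref{large}), $t/M\lesssim\eps$.

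Let $w\in W$. Apply Lemma \ref{cloud} to $x=a(w)$ and to the measure that gives mass $w_i/M$ to $f_i(\cdot,\omega_s)$. Together with the preceding inequality, it yields points $y_j\in N_j$ with
\[
\sum_iw_iP\big(f_i(y_j)-f_i(a(w))\big)_+\lesssim2^{-j},\qquad1\le j\le J.
\]
Near-optimality turns this one-sided estimate into a two-sided one. Indeed, $|z|=2z_+-z$, and $F_w(y_j)-F_w(a(w))\ge-C\eps$ by (\ref{aw}). Therefore
\begin{equation}\label{chain}
\rho_w(y_j,a(w))\lesssim2^{-j},\qquad0\le j\le J,
\end{equation}
the case $j=0$ being trivial.

{\it Step 3: the last point of the chain.} We claim that for each $w\in W$ there is $y_{J+1}\in N_{J+1}$ with
\begin{equation}\label{last}
F_w(y_{J+1})\le F_w^*+C\eps,\qquad\rho_w(y_{J+1},y_J)\lesssim2^{-J}.
\end{equation}
If $v=\eps$, take $y_{J+1}=y_J$ and use (\ref{aw}) and (\ref{chain}).

If $v>\eps$, condition on the first sample, and let $y_{J+1}$ be the point produced from $(w,y_J)$. The function (\ref{phi}) satisfies the assumptions of Lemma \ref{bag}, and
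\[
2P\varphi(x)=F_w(x)-F_w(y_J)+\lambda\rho_w(x,y_J),\qquad P|\varphi(x)|\le\rho_w(x,y_J).
\]
Use that lemma with $a=a(w)$, $\delta=\eps$ and $t=2^{J+1}H$. Here $r\lesssim\eps$ and $t/(\lambda k)\lesssim H/(\eps M)\lesssim\eps$. With probability at least $1-\beta/3$, for all $w\in W$,
\[
F_w(y_{J+1})+\lambda\rho_w(y_{J+1},y_J)\le F_w^*+C\lambda\rho_w(a(w),y_J)+C\eps\le F_w^*+C\eps .
\]
Since $F_w(y_{J+1})\ge F_w^*$ and $\eps/\lambda=v\le2^{-J}$, both parts of (\ref{last}) follow.

{\it Step 4: the certificates.} Condition on the first two samples. For each $j$ apply (\ref{two}), with $\lambda=\lambda_j$ and $t=2^{j+1}H$, to all the functions $\varphi_{ij}$. There are at most $m|N_j||N_{j-1}|$ of them, where $|N_{-1}|=1$. By (\ref{count}), all these inequalities hold together with probability at least $1-\beta/3$. By (\ref{large}), each error term $Ct/(\lambda_jM)$ is at most $\eps/(J+2)$. Summing over $j$, we find that for every chain and every $i$
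\begin{equation}\label{valid}
F_i(y_{J+1})\le u_i\le F_i(y_{J+1})+2\sum_{j=0}^{J+1}\lambda_jP|\varphi_{ij}|+2\eps .
\end{equation}
For the chain associated with $w\in W$, relations (\ref{chain}) and (\ref{last}) give $\sum_iw_iP|\varphi_{ij}|\lesssim2^{-j}$. Its certificate therefore satisfies $\ip wu\le F_w^*+C\eps$. All certificates and all values of $F$ lie in $[-1,1]^m$, and $W$ is an $\eps$-net of $\Sigma$. Hence
\[
\min_{(x,u)\in K}\ip wu\le F_w^*+C\eps\qquad\mbox{for all }w\in\Sigma .
\]

{\it Step 5: the catalogue.} By (\ref{valid}) and the convexity of each $F_i$, we have $F(x)\le u$ on all of $K$. For $y\in X$, the minimax theorem gives
\[
\min_{(x,u)\in K}\max_i\,(u_i-F_i(y))=\max_{w\in\Sigma}\min_{(x,u)\in K}\ip w{u-F(y)}\le C\eps .
\]
So $K$ is a $C\eps$-catalogue. The second assertion follows by running the algorithm with $\eps/C$ in place of $\eps$ and applying Lemma \ref{use}. $\Box$

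\section{Lower bounds for arbitrary methods}

We use Milman's quotient of subspace theorem \cite{Mil}: every $k$-dimensional normed space has a quotient of a subspace, of dimension at least $k/2$, whose Banach--Mazur distance from Euclidean space is bounded by an absolute constant. It lets us carry out one Euclidean construction in any space. In this section $|z|$ is the Euclidean norm of a vector $z$.

\begin{lem}\label{geom}
(Euclidean coordinates). Let $1\le k<d$, and let $g_1,\dots,g_k$ be functionals of norm at most $1$ satisfying (\ref{l1}). There are a compact convex set $X\subseteq B$, an integer $n\ge k/2$, a number $\eta=c\delta\le1$, and linear $C$-Lipschitz maps $z:X\to\R^n$ and $\tau:X\to\R$ with the following properties.

a) The image of $X$ under $(z,\tau)$ is $\{|z|\le1\}\times[-1,1]$.

b) At any point of $X$ one can change $\tau$ to any value in $[-1,1]$, staying in $X$ and preserving $z$ and all $\ip{g_s}x$.

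c) For each unit vector $\theta\in\R^n$, the function $-\eta\ip\theta{z(x)}$ is a convex combination of the $2k$ functions $\pm\frac12\ip{g_s}x$ on $X$.
\end{lem}

{\it Proof.}
Let $V_0=\bigcap_s\ker g_s$, and apply Milman's theorem to $\R^d/V_0$. After scaling we obtain a subspace $V\supseteq V_0$ and a linear map $z:V\to\R^n$ that vanishes on $V_0$ and satisfies $|z(x)|\le C\|x\|$. Moreover, every point of the Euclidean unit ball has a preimage of norm at most $1/4$.

Choose $x_0\in V_0$ and a functional $g_0$ with $\|x_0\|=\|g_0\|_*=\ip{g_0}{x_0}=1$. Put $\tau(x)=2\ip{g_0}x$ and
\[
X=\{y+tx_0/2:\ y\in V,\ \ip{g_0}y=0,\ \|y\|\le1/2,\ |z(y)|\le1,\ |t|\le1\}.
\]
The projection $y\mapsto y-\ip{g_0}yx_0$ has norm at most $2$ and preserves $z$. This gives a), and b) holds because $x_0\in V_0$.

Extend $\ip\theta{z(\cdot)}$ from $V$ to a functional on $\R^d$ of norm at most $C$. The extension vanishes on $V_0$, so it equals $\sum a_sg_s$. By (\ref{l1}), $\sum|a_s|\le C/\delta$, which gives c). $\Box$

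\begin{lem}\label{test}
(Detection of one changed coordinate). Let $\Theta$ be a finite set and $0<2a\le p\le1$. Let $\omega=(\omega_\theta)_{\theta\in\Theta}$ have independent coordinates in $\{-1,0,1\}$, with $\Pr\{\omega_\theta=\pm1\}=(p\pm\mu_\theta)/2$. Under $P^0$ all $\mu_\theta$ equal $a$. Under $P^\theta$ the single mean $\mu_\theta$ is changed to $-a$. Suppose that a test based on $M$ observations rejects with probability at most $1/4$ under $P^0$ and at least $3/4$ under each $P^\theta$. Then $M\gtrsim pa^{-2}\log(1+|\Theta|)$.
\end{lem}

{\it Proof.}
The $\chi^2$-divergence of $P^\theta$ from $P^0$ is $\chi=4a^2p/(p^2-a^2)\le6a^2/p$. The likelihood ratios for different $\theta$ are independent under $P^0$. So for $M$ observations the uniform mixture of the alternatives has divergence $((1+\chi)^M-1)/|\Theta|$. Its total variation distance from the null distribution is at least $1/2$, so this divergence is at least $1$. Hence $M\chi\ge\log(1+|\Theta|)$. $\Box$

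\begin{thm}\label{lower}
(Necessary number of scenarios). There are absolute constants $c,C$ with the following property. Fix any norm, any $m$ and $\eps\le1/C$. If a method with $M$ scenarios returns an $\eps$-solution of every problem (\ref{prob}) with probability at least $3/4$, then
\[
M\ge c\,\Phi(m,C\eps)/\eps^2 .
\]
\end{thm}

{\it Proof.}
Fix $\delta\in[C\eps,1]$. We treat the two terms of $\Phi$ separately.

{\it The term $\delta^2D(\delta)$.} Take $k=D(\delta)$ functionals as in (\ref{l1}), and let $X=\{x\in B:|\ip{g_s}x|\le\delta\mbox{ for all }s\}$. Let $\omega=(s,\xi)$, where $s$ is uniform on $\{1,\dots,k\}$ and $\xi=\pm1$ has conditional mean $a\sigma_s$. Here $a=8\eps/\delta\le1/2$, and $\sigma\in\{\pm1\}^k$ is unknown. Let all criteria equal $-\xi\ip{g_s}x$.

The optimality gap of $x$ is $(a/k)\sum_s(\delta-\sigma_s\ip{g_s}x)$, a sum of nonnegative terms. So at an $\eps$-efficient point the signs of $\ip{g_s}x$ differ from $\sigma$ in at most $k/8$ places. The method thus estimates $\sigma$ with expected fraction of errors at most $3/8$.

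Changing one sign changes the sample distribution by at most $CMa^2/k$ in Kullback--Leibler divergence. By Assouad's lemma the worst expected fraction of errors is at least $\frac12(1-\sqrt{CMa^2/k})$. Hence $M\gtrsim\delta^2D(\delta)/\eps^2$. In particular, $\delta=1$ gives $M\gtrsim\eps^{-2}$.

{\it The term $\delta\min\{m,D(\delta)\}$.} Put $k=\lfloor\min\{m,D(\delta)\}/3\rfloor$. If $k=0$, the preceding bound suffices. Otherwise take $X,z,\tau,\eta$ from Lemma \ref{geom}. Choose a set $\Theta$ of at least $e^{cn}$ unit vectors in $\R^n$ with pairwise inner products at most $1/2$. The caps $\{|z|\le1:\ip\theta z>7/8\}$ are disjoint, since $|\theta+\theta'|\le\sqrt3<7/4$. Define
\[
b(x,\omega)=c_1\max_{\theta\in\Theta}|\omega_\theta|\Big(\ip\theta{z(x)}-\frac{15}{16}+\frac{\omega_\theta\tau(x)}{32}\Big)_+ ,
\]
where the absolute constant $c_1\le1$ makes this convex function $\frac12$-Lipschitz. The criteria are $b(x,\omega)\pm\frac12\ip{g_s}x$, $s\le k$, repeated as needed to make $m$ in all. The scenarios are those of Lemma \ref{test}, with
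\[
p=\eta/8,\qquad a=64\eps/c_1 .
\]
The condition $2a\le p$ holds because $\delta\ge C\eps$. On the set $X_\theta=\{x\in X:\ip\theta{z(x)}\ge31/32\}$ we have
\begin{equation}\label{bump}
\E b(x,\omega)=c_1p\big(\ip\theta{z(x)}-15/16\big)+c_1\mu_\theta\tau(x)/32 .
\end{equation}
Consider the test that rejects when the output contains a point of $\bigcup_\theta X_\theta$ with $\tau\ge0$.

Under $P^0$, changing $\tau$ to $-1$ at such a point lowers every criterion by at least $2\eps$. An $\eps$-solution therefore contains no such point.

Under $P^\theta$, choose $y\in X$ with $z(y)=\theta$ and $\tau(y)=1$. An $\eps$-solution contains a point $x$ with $F(x)\le F(y)+\eps\one$. Averaging these inequalities with the weights from Lemma \ref{geom}c), we get
\begin{equation}\label{force}
\E b(x,\omega)+\eta\big(1-\ip\theta{z(x)}\big)\le\E b(y,\omega)+\eps .
\end{equation}
The right-hand side is at most $p/16+\eps\le\eta/64$, and $b\ge0$. So $x\in X_\theta$. Substitution of (\ref{bump}) into (\ref{force}) now gives
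\[
(\eta-c_1p)\big(1-\ip\theta{z(x)}\big)+2\eps(1-\tau(x))\le\eps .
\]
Thus $\tau(x)\ge1/2$, and the test rejects.

Lemma \ref{test} yields $M\gtrsim pn/a^2\gtrsim\delta k/\eps^2$. Combining the two bounds and taking the supremum over $\delta$ proves the theorem. $\Box$

\medskip
The next result explains why certificates have to be one-sided.

\begin{thm}\label{values}
(Cost of uniform estimates). Suppose that the method of Theorem \ref{lower} must also report $F(x)$, within $\eps$ in each component, at every point of its $\eps$-solution. Then
\[
M\ge c\min\{m,D(C\eps)\}/\eps^2 .
\]
\end{thm}

{\it Proof.}
Take $\delta=C\eps$, and keep $k$, $X$, $\Theta$ and $a$ from the second construction above, decreasing $c_1$ if necessary. Again we may assume $k\ge1$. Put $p=1$. Use the $2k$ deterministic criteria $\pm\frac12\ip{g_s}x$ and the criterion
\[
c_1\max_\theta\,(1+\omega_\theta)\big(\ip\theta{z(x)}-7/8\big)_+ .
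\]
By Lemma \ref{geom}c), for each $\theta$ an $\eps$-solution contains a point with $\eta(1-\ip\theta{z(x)})\le\eps$. This point lies in $X_\theta$. There the expectations of the last criterion for $\mu_\theta=a$ and $\mu_\theta=-a$ differ by at least $12\eps$. The reported values thus reveal every $\mu_\theta$, and Lemma \ref{test} gives $M\gtrsim k/\eps^2$. $\Box$

\section{Stop-loss optimization of insurance business}

Let $Y_l(x,\omega)\in[-1,1]$, $l=1,\dots,q$, be normalized losses of an insurer that are convex and $1$-Lipschitz in the decision $x$. They may be the results of $q$ business lines as functions of proportional retentions. Another example is the capital process $y^{t+1}=y^t-u_t+Z^t$ considered in \cite{Nor}, taken over a finite horizon and not stopped at ruin. If the dividends $u_t$ are linear in $x$ for each scenario, then minus the discounted dividends and the largest deficit are convex in $x$.

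Risk-averse decision makers compare losses through the stop-loss premiums
\[
\pi_l(x,t)=\E\,(Y_l(x,\omega)-t)_+,\qquad t\in\R,
\]
which form an infinite family of criteria. Restrict $t$ to the grid $-1+j\eps$, $0\le j\le\lceil2/\eps\rceil$. Apply Theorem \ref{upper} to the resulting $m\lesssim q/\eps$ functions $(Y_l-t)_+-1$. Each $\pi_l$ is nonincreasing and $1$-Lipschitz in $t$, has slope $-1$ for $t<-1$, and vanishes for $t\ge1$. So for every $y\in X$ the catalogue contains a decision $x$ with
\[
\pi_l(x,t)\le\pi_l(y,t)+2\eps\qquad\mbox{for all }l\mbox{ and all }t\in\R .
\]

The conditional value-at-risk at level $\alpha$ equals $\min_t\{t+\pi_l(x,t)/(1-\alpha)\}$. Restricting this minimum to the grid changes it by at most $\eps$, and makes it a nondecreasing, generally nonconvex, function of our criteria. Consider any function of such risk indicators, at levels up to $\alpha$, that is nondecreasing and $1$-Lipschitz in the maximum norm. By Lemma \ref{use}, the same catalogue minimizes it within $2\eps/(1-\alpha)$. The function and the levels may be selected after the catalogue has been inspected.

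For the Euclidean norm, order $\min\{\sqrt q\,\eps^{-5/2},\sqrt d\,\eps^{-2},\eps^{-3}\}$ scenarios suffice for this, up to logarithms. We do not assert that this is optimal for the special family of stop-loss criteria.

\section{Conclusions}

In every normed space, the number of scenarios needed for convex multiobjective stochastic optimization is governed by the fat-shattering dimension of linear functionals. Finding an approximate Pareto set and serving all monotone preferences with certified decisions have the same cost, up to logarithmic factors and a constant change of tolerance. Evaluating the Pareto set can cost much more.

The results concern the amount of data. The algorithm enumerates codes and subsamples, and we do not claim that it is computationally efficient. Nonconvex criteria, such as the probability of ruin, are not covered.

\end{document}
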